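# Edge and Subgraph Counting under Node Granular Privacy with an Untrusted Server

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, how accurately the density of a network can be learned under *local node differential privacy*. In this model each of $n$ nodes holds its own adjacency list, and the public transcript must hide all the edges of any one node. The optimal error for counting edges was known only to lie between $n/\varepsilon$ and $n^{3/2}/\varepsilon$, and the lower bound held only for a constant number of rounds.

On graphs of maximum degree $D$ we prove the lower bound $\Omega(\min\{nD,\ n/\varepsilon+D\sqrt n/(\varepsilon\log^2 n)\})$ for any number of rounds. A known one-round algorithm matches it up to logarithms. For one round we remove the logarithm, so the optimal one-round error on all graphs is $\Theta(\min\{n^2,n^{3/2}/\varepsilon\})$. We also prove the lower bound $\tilde\Omega(n^{k-1/2}/\varepsilon)$, for any number of rounds, for counting any fixed $k$-node template with at least one edge. The bounds hold for $\varepsilon$ below an absolute constant and $\delta\le n^{-20}$.

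The proofs treat a node as a *subject* whose data is spread over a federation. They show that no protocol escapes *horizontal composition* of that subject's privacy loss.

## 1 Introduction

Differential privacy (DP) [1] for network data comes in two strengths: (i) *edge level privacy*, which hides one relationship [2], and (ii) *node level privacy*, which hides all the relationships of one person [3, 4]. Either can be enforced by a trusted server that holds the graph, or locally by the nodes. Node level privacy with a trusted server is well studied, including for learning random graph models [5]. So is local edge level privacy [6, 7].

We study the most demanding combination, *local node differential privacy* (LNDP), introduced by Raskhodnikova, Smith, Wagaman and Zavyalov [8]. The nodes follow the protocol, but all their messages are public and observers have unlimited computing power. Think of phones that log close contacts. The contacts of a person $P$ are stored on $P$'s phone, and each is also stored on the phone of the other party. Every phone can therefore leak something about $P$.

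The most basic statistic of a network is its number of edges, and its error under LNDP has been open.

- For maximum degree $D$, the authors of [8] achieve error $O((D\sqrt n+n)\sqrt{\log(1/\delta)}/\varepsilon)$ in one round.
- They prove a lower bound of $\Omega(n/\varepsilon)$ for a constant number of rounds.
- They obtain $\Omega(n^{3/2}/\varepsilon)$ only for one-round protocols in which nodes use nothing but their degrees, and they show that such protocols are strictly weaker than general ones.

A later paper [9] counts $k$-node templates with error $O(n^{k-1/2}/\varepsilon^{k-1})$. Its lower bound of $\Omega(n^{k-1/2})$ covers one-round protocols and templates of maximum degree greater than one, so it does not cover edges.

We close these gaps up to logarithmic factors. The table omits constants and the trivial cap on the error.

| Task | Earlier lower bound | This paper | Upper bound |
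|---|---|---|---|
| Edges, all graphs, one round | $n/\varepsilon$ | $n^{3/2}/\varepsilon$ | $n^{3/2}/\varepsilon$ |
| Edges, degree at most $D$, any number of rounds | $n/\varepsilon$ (constant rounds) | $\frac n\varepsilon+\frac{D\sqrt n}{\varepsilon\log^2n}$ | $\frac{(n+D\sqrt n)\sqrt{\log(1/\delta)}}{\varepsilon}$ |
| $k$-node templates, any number of rounds | $n^{k-1/2}$ (one round, degree $>1$) | $\frac{n^{k-1/2}}{\varepsilon\log^4n}$ | $\frac{n^{k-1/2}}{\varepsilon^{k-1}}$ |

Our hard instances come from a simple statistical model, in which the pair $uv$ is an edge with probability $\theta+a_u+a_v$. When the node effects $a_u$ vanish, LNDP protocols learn $\theta$ at the rate $\tilde O(1/(\varepsilon n))$ [8]. We show that bounded, smoothly distributed node effects slow this to $\tilde\Omega(1/(\varepsilon\sqrt n))$, with any amount of interaction.

Our starting point is the work of Marathe, Kanani, Peterson and Steele [10] on *subject level privacy* in federated learning. They observed that when a subject's records are held by several federation users, the privacy losses at those users compose, even within a single round. They called this *horizontal composition*. Under LNDP every node is both a federation user and a subject whose records are held by the other users. We prove that the losses at these users must add in squares in every protocol, and we draw two consequences.

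First, the effects of changing the input of one user at a time add up to only $O(\varepsilon\sqrt n)$ over all users, however large the changes are. Second, the joint response of all the *other* users to one subject is nearly a polynomial of degree $O(\log n)$. Markov's inequality for polynomials then turns the bound on large changes into a bound on the derivative with respect to $\theta$.

Several ingredients are borrowed.

- The product form of transcript probabilities is standard in communication complexity [11].
- The $\sqrt n$ barrier for locally private sums is due to [12, 13]. Fully interactive local protocols were analyzed in [14, 15, 16], and [16] uses orthogonality of different speakers' contributions. In those works each protected record has a single holder.
- Lemma 3.1 is a discrete relative of the reverse Hölder inequality for exponential martingales [17].
- Our use of Markov's inequality follows the polynomial method [18].
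- For sparse graphs we reuse the splicing instances of [8] and an inequality of Jayram [19], which Braverman et al. [20] applied to distributed estimation.

Section 2 gives the definitions and Section 3 studies horizontal composition. Section 4 proves the lower bounds and Section 5 concludes. Three supporting proofs appear in the appendix.

## 2 Local Node Differential Privacy

We begin with the usual notion of indistinguishability.

**Definition 2.1.** Distributions $P,P'$ are *$(\varepsilon,\delta)$-close* if $P(S)\le e^\varepsilon P'(S)+\delta$ and $P'(S)\le e^\varepsilon P(S)+\delta$ for every event $S$.

Graphs are simple and undirected, with node set $[n]$. A *list* for node $v$ is a subset of $[n]\setminus\{v\}$. A graph $G$ gives $v$ the list $G_v$ of its neighbors. Two graphs are *adjacent* if there is a node contained in every pair on which they differ.

**Definition 2.2.** A *protocol* is a finite rooted tree whose vertices are *prefixes* and whose leaves are *transcripts*. Each internal prefix names a speaker $v$ and specifies, for every list of $v$, a distribution on the next message. The protocol has *one round* if each node $v$ speaks once, with a message distribution $R_v(y)$ that depends only on its list $y$.

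**Definition 2.3** ([8]). Let $P_G$ be the law of the transcript on graph $G$. The protocol is *$(\varepsilon,\delta)$-LNDP* if $P_G$ and $P_{G'}$ are $(\varepsilon,\delta)$-close for all adjacent $G,G'$. It has *error* $\alpha$ for a statistic on a class of graphs if, on every graph in the class, its estimate is within $\alpha$ of the statistic with probability at least $2/3$.

Privacy is required on all graphs, and the estimate is computed from the transcript.

There is no limit on the depth of the tree or on how often a node speaks. Simultaneous messages can be put in sequence, and choices made by the server are messages that ignore the speaker's list. Coins that a node keeps between rounds are covered by taking the conditional law of its next message given its list and the prefix.

As in [8], privacy must hold for each value of the public coins. We prove our distance bounds with those coins fixed, and then average over them. Finite message alphabets only simplify notation: no bound depends on their size, and for continuous messages one reads probabilities as densities.

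A protocol can be run on any *profile* $x=(x_1,\dots,x_n)$ of lists, even one in which two nodes disagree about their edge. Collecting the factors contributed by each speaker gives

$$P_x(t)=\prod_v f_v(t,x_v),\qquad f_v\ge0. \tag{1}$$

Given profiles $x,x'$ and a set $A$ of nodes, the *hybrid* $P_A$ is the transcript law when the nodes in $A$ use $x'$ and the others use $x$. By (1),

$$P_A(t)P_B(t)=P_{A\cap B}(t)P_{A\cup B}(t). \tag{2}$$

We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure. We also use $d_H^2(P,Q)=\sum_t(\sqrt{P(t)}-\sqrt{Q(t)})^2$, which satisfies $\|P-Q\|\le2d_H(P,Q)$. Logarithms are natural.

**Standing assumptions.** Except in Lemma 3.1, $n$ is sufficiently large and the protocol is $(\varepsilon,\delta)$-LNDP with $1/n\le\varepsilon\le\varepsilon_0$ and $\delta=n^{-20}$. Here $\varepsilon_0\le1/100$ is a sufficiently small absolute constant. This covers every smaller $\delta$, including $0$. We put $\zeta=(\delta/\varepsilon)^{1/3}$, so that $\zeta\le n^{-6}\le\varepsilon^2$.

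## 3 Composing Node Level Privacy Loss Across Federation Users

Definition 2.3 constrains the whole transcript, and only on profiles that come from graphs. We need to control individual users, also on inconsistent profiles.

### 3.1 A Converse to Horizontal Composition

The following lemma divides a subject's privacy loss among the users that hold the subject's data. The shares add in squares.

**Lemma 3.1.** *Let $0<\varepsilon\le1/100$, $0<\delta\le\varepsilon/100$ and $\zeta=(\delta/\varepsilon)^{1/3}$. Suppose that $P=P_x$ and $P'=P_{x'}$ are $(\varepsilon,\delta)$-close, and let $A_1,\dots,A_g$ be disjoint sets of nodes. There are $P$-martingales $M_1,\dots,M_g$ along the transcript, started at $0$, such that $M_i$ moves only when a member of $A_i$ speaks. Their final values satisfy*

$$\sum_i\mathbb E_P M_i^2=O(\varepsilon^2+\zeta),\qquad \|P_{A_i}-(1+M_i)P\|=O(\zeta)\ \text{ for each } i.$$

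The constants are absolute, so they do not depend on the length of the protocol. The proof appears in the appendix.

Write $G[u\leftarrow y]$ for the profile in which $u$ is given the list $y$ and every other node keeps its list in $G$.

**Lemma 3.2.** *For every graph $G$ and all lists $y_1,\dots,y_n$,*

$$\Big\|\sum_u\big(P_{G[u\leftarrow y_u]}-P_G\big)\Big\|=O(\varepsilon\sqrt n).$$

*Proof.* For each $u$, apply Lemma 3.1 to $G$ and the adjacent graph in which $u$ has neighborhood $y_u$, with the single set $\{u\}$. This gives $P_{G[u\leftarrow y_u]}-P_G=M_uP_G$ up to error $O(\zeta)$, with $\mathbb E M_u^2=O(\varepsilon^2)$.

All the $M_u$ are martingales under $P_G$, and no two move at the same step. They are therefore orthogonal. The norm is at most $(\sum_u\mathbb EM_u^2)^{1/2}+O(n\zeta)=O(\varepsilon\sqrt n)$. ∎

### 3.2 The Joint Response of the Other Users

A node can report a rapidly oscillating function of its own degree. We now show that the joint response of the remaining users to that node is smooth. We need an elementary inequality, proved in the appendix.

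**Lemma 3.3.** *Let $L(s)=\prod_v(1+s\kappa_v)$, where each $\kappa_v>-1$. If $L(1/2)\le K$ and $1/K\le L(1)\le K$, then $|L(s)|\le K^{42}$ for all complex $s$ with $|s|\le1$.*

Below, a polynomial may have signed measures on transcripts as its coefficients.

**Lemma 3.4.** *Fix a graph $G$, a node $u$, and numbers $c_v\in[0,1]$ for $v\ne u$. For $s\in[0,1]$, let $Q_s$ be the transcript law when $u$ keeps its list and each $v\neq u$ independently flips its own record of the pair $uv$ with probability $sc_v$. There is a polynomial $\tilde Q_s$ of degree $O(\log n)$ such that $\|Q_s-\tilde Q_s\|=O(n^{-6})$ for all $s\in[0,1/2]$.*

*Proof.* Let $G'$ be $G$ with every pair containing $u$ flipped. It is adjacent to $G$. Put $P=P_G$ and form hybrids between $G$ and $G'$. Then $Q_s=\mathbb E\,P_{A(s)}$, where $A(s)$ is the random set of nodes that flip. Let $\bar Q=\mathbb E\,P_{[n]\setminus A(1)}$.

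Call a transcript $t$ *regular* if

$$P(t)>0,\qquad P_{G'}(t)\ge P(t)/2,\qquad \max\{Q_{1/2}(t),Q_1(t),\bar Q(t)\}\le n^{12}P(t).$$

The set $S$ on which the second condition fails satisfies $P(S)\le e^\varepsilon P(S)/2+\delta$, so $P(S)\le3\delta$. The third condition fails with $P$-probability at most $3n^{-12}$. Irregular transcripts therefore have $P$-mass $O(n^{-12})$. By Lemma 3.1 and Cauchy–Schwarz they have mass $O(n^{-6})$ under every hybrid, and hence under every $Q_s$.

Fix a regular $t$. By (1),

$$\frac{Q_s(t)}{P(t)}=L_t(s):=\prod_{v\ne u}(1+s\kappa_v),\qquad \kappa_v=c_v\Big(\frac{f_v(t,G'_v)}{f_v(t,G_v)}-1\Big)\ge-1 .$$

By Cauchy–Schwarz and (2), $Q_1(t)\bar Q(t)\ge P(t)P_{G'}(t)$. Thus $L_t(1)\ge1/(2n^{12})$, and in particular every $\kappa_v>-1$.

Lemma 3.3 bounds $|L_t|$ by $(2n^{12})^{42}$ on the unit disc. By Cauchy's estimate, the same number bounds each Taylor coefficient of $L_t$. The Taylor polynomial of degree $\ell$ thus has error at most $(2n^{12})^{42}2^{-\ell}$ on $[0,1/2]$. This is at most $n^{-6}$ for some $\ell=O(\log n)$.

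Let $\tilde Q_s(t)$ be $P(t)$ times this Taylor polynomial for regular $t$, and $0$ otherwise. ∎

## 4 Utility Loss

Let $1/n\le\tau\le1/20$ and $6\tau\le\theta\le1-6\tau$. Draw node effects $a$ from a prior on the cube $[-\tau,\tau]^n$. For each unordered pair draw an independent uniform $\xi_{uv}\in[0,1]$, and put

$$uv\in G\iff \xi_{uv}\le\theta+a_u+a_v .$$

Let $P_\theta=\mathbb E\,P_G$. We bound how fast $P_\theta$ can change with $\theta$, and then derive the counting bounds.

### 4.1 General Utility Loss for Interactive Protocols

Put $\sigma=\tau/\sqrt{14\log n}$ and consider the Gaussian density

$$g(a)\propto\exp\Big(-\frac{\sum_ua_u^2+(\sum_ua_u)^2}{2\sigma^2}\Big).$$

Under $g$, each $a_u$ has variance at most $\sigma^2$, and so does $\sum_u a_u$. The mass outside the cube is at most $2n^{-6}$. Our prior $\nu_1$ is $g$ conditioned on the cube, so $\|\nu_1-g\|=O(n^{-6})$. This prior keeps the total effect small while leaving each $a_u$ smoothly distributed given the others.

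For $|h|\le\tau$, let $\varphi_u(h)$ be the transcript law, averaged over $a$ and $\xi$, when node $u$ is given the list

$$\{v:\xi_{uv}\le\theta+a_u+a_v+h\}$$

and every other node keeps its list in $G$. Put $\Phi(h)=\sum_u(\varphi_u(h)-P_\theta)$, so that $\Phi(0)=0$. Applying Lemma 3.2 for each $(a,\xi)$ gives

$$\|\Phi(h)\|=O(\varepsilon\sqrt n)\qquad\text{for all }|h|\le\tau. \tag{3}$$

The function $\Phi$ may have a corner at $0$. The average of its two slopes there is the derivative that we want.

**Lemma 4.1.** *We have $\partial_\theta P_\theta=\frac12\big(\Phi'(0+)+\Phi'(0-)\big)$. Moreover, $\|\Phi''(h)\|\le4n^3$ for $0<|h|<\tau$.*

*Proof.* It suffices to prove both claims with $a$ fixed. Fix a transcript and a pair $uv$. Let $f_u^b$ and $f_v^b$ be the factors of $u$ and $v$ in (1) with their record of $uv$ set to $b\in\{0,1\}$. Let $F_{uv}$ be the product of the other factors. The pairs are independent given $a$, so

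$$\partial_\theta P_\theta=\sum_{u<v}\mathbb E\big[(f_u^1f_v^1-f_u^0f_v^0)F_{uv}\big].$$

For $h>0$, the perturbation at $u$ moves probability $h$ from the case where neither node records $uv$ to the case where only $u$ does. For $h<0$, it moves probability $|h|$ from the case where both record $uv$ to the case where only $v$ does. Hence

$$\varphi_u'(0+)=\sum_{v\ne u}\mathbb E\big[(f_u^1-f_u^0)f_v^0F_{uv}\big],\qquad \varphi_u'(0-)=\sum_{v\ne u}\mathbb E\big[(f_u^1-f_u^0)f_v^1F_{uv}\big].$$

The first claim follows from the identity

$$f_u^1f_v^1-f_u^0f_v^0=\tfrac12(f_u^1-f_u^0)(f_v^0+f_v^1)+\tfrac12(f_v^1-f_v^0)(f_u^0+f_u^1).$$

On either side of $0$, $\varphi_u(h)$ is the image under a fixed Markov kernel of a product of $n-1$ distributions. Each of these is affine in $h$, with a derivative of norm $2$. Thus $\|\varphi_u''\|\le4n^2$, which gives the second claim. ∎

**Lemma 4.2.** *On each of $[0,\tau]$ and $[-\tau,0]$, the function $\Phi$ is uniformly within $O(n^{-5})$ of a polynomial of degree $O(\log n)$.*

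*Proof.* We approximate each $\varphi_u$ within $O(n^{-6})$. The idea is to regard the list given to $u$ as the true one, and the records held by everyone else as perturbed.

Substitute $b=a+he_u$, where $e_u$ is the $u$th unit vector. Let $G^b$ be the graph built from $b$ and $\xi$. Node $u$ is given its list in $G^b$. Any other node $v$ is also given its list in $G^b$, except that it records $uv$ when $\xi_{uv}\le q_v-h$, where $q_v=\theta+b_u+b_v$. Let $\Lambda(b,h)$ be the resulting transcript law, averaged over $\xi$. Then

$$\varphi_u(h)=\int_{[-2\tau,2\tau]^n}\nu_1(b-he_u)\,\Lambda(b,h)\,db. \tag{4}$$

Replacing $\nu_1$ by $g$ costs $O(n^{-6})$. We approximate the two factors in turn.

*The factor $\Lambda$.* On the domain of integration, $q_v\in[2\tau,1-2\tau]$. Given $G^b$, the nodes $v\ne u$ flip their records of $uv$ independently:

- if $h\ge0$, an edge flips with probability $h/q_v$ and a non-edge does not flip;
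- if $h\le0$, a non-edge flips with probability $|h|/(1-q_v)$ and an edge does not flip.

For a fixed sign of $h$, the flip probability is $sc_v$, where $s=|h|/(2\tau)\le1/2$ and $c_v\in[0,1]$ does not depend on $|h|$. Apply Lemma 3.4 and average over $G^b$. This gives a polynomial $\tilde\Lambda(b,h)$ in $h$, of degree $O(\log n)$, that is within $O(n^{-6})$ of $\Lambda(b,h)$. In particular $\|\tilde\Lambda\|\le2$.

*The factor $g$.* The precision matrix of $g$ has diagonal entries $2/\sigma^2$. Put $y=\sqrt2h/\sigma$. There is a linear function $Z(b)$, standard normal under $g$, such that

$$g(b-he_u)=g(b)\,e^{yZ-y^2/2}=g(b)\sum_{j\ge0}\frac{\mathrm{He}_j(Z)\,y^j}{j!}.$$

Here $\mathrm{He}_j$ is the Hermite polynomial with $\mathbb E\,\mathrm{He}_j(Z)^2=j!$. The $j$th term has $L_1$ norm at most $|y|^j/\sqrt{j!}$, which is at most $2^{-j}$ once $j\ge4ey^2$. Since $y^2\le28\log n$, truncation at degree $O(\log n)$ gives a polynomial $\tilde g(b,h)$ with $L_1$ error $O(n^{-6})$.

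Substitute $\tilde g\tilde\Lambda$ for the integrand of (4). The result is a polynomial of degree $O(\log n)$. Its error is $O(n^{-6})$, because $g\Lambda-\tilde g\tilde\Lambda=g(\Lambda-\tilde\Lambda)+(g-\tilde g)\tilde\Lambda$. ∎

Combining the two lemmas with (3) gives our main estimate.

**Theorem 4.3.** *Under the prior $\nu_1$, every $(\varepsilon,\delta)$-LNDP protocol satisfies*

$$\|\partial_\theta P_\theta\|=O\Big(\frac{\varepsilon\sqrt n\,\log^2n}{\tau}\Big).$$

*Proof.* We use A. A. Markov's inequality: a real polynomial of degree $\ell$ that is bounded in absolute value by $B$ on an interval of length $\tau$ has derivative bounded by $2\ell^2B/\tau$ there. Testing against sign vectors extends this to measure-valued polynomials.

Let $\tilde\Phi$ be the polynomial of Lemma 4.2 on $[0,\tau]$. By (3) its norm is $O(\varepsilon\sqrt n)$ throughout the interval. Hence $\|\tilde\Phi'\|=O(\varepsilon\sqrt n\log^2n/\tau)$.

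Take $h_0=n^{-4}$. By Taylor's theorem and Lemma 4.1,

$$\|\Phi'(0+)\|\le\frac{\|\Phi(h_0)-\Phi(0)\|}{h_0}+2n^3h_0\le\sup_{[0,\tau]}\|\tilde\Phi'\|+O(1/n).$$

The same argument bounds $\Phi'(0-)$. Since $\varepsilon\ge1/n$, Lemma 4.1 completes the proof. ∎

### 4.2 Utility Loss for One-Round Protocols

For one round, an exact identity replaces the polynomial approximation. Let $\nu_2$ be the product prior whose coordinates have density $p(z)=\tau^{-1}\cos^2(\pi z/(2\tau))$ on $[-\tau,\tau]$. The scores $\psi_u=-p'(a_u)/p(a_u)$ satisfy $\mathbb E\psi_u^2=\pi^2/\tau^2$. Integration by parts gives $\mathbb E[\psi_uF(a)]=\mathbb E[\partial_uF(a)]$ for every polynomial $F$.

**Theorem 4.4.** *Under the prior $\nu_2$, every one-round $(\varepsilon,\delta)$-LNDP protocol satisfies $\|\partial_\theta P_\theta\|=O(\varepsilon\sqrt n/\tau)$.*

*Proof.* For a graph $G$, write $R_v=R_v(G_v)$ and define the signed measures

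$$O_u=R_u(\emptyset)-R_u,\qquad N_{v,u}=R_v(G_v\cup\{u\})-R_v(G_v\setminus\{u\}).$$

Square brackets will denote the measure on transcripts obtained by tensoring with $R_w$ on all remaining messages. Let $\chi_{uv}=-1$ if $uv\in G$, and $\chi_{uv}=1$ otherwise. Expanding the effect of each pair gives

$$\partial_\theta P_\theta=\mathbb E\sum_{u\ne v}[N_{v,u}]+\mathbb E\sum_{u<v}\chi_{uv}[N_{u,v}\otimes N_{v,u}]. \tag{5}$$

Shifting every $a_u$ by the same amount shifts every edge probability by twice that amount. Therefore $\sum_u\mathbb E[\psi_uP_G]=2\,\partial_\theta P_\theta$.

Next, $P_G+[O_u]$ is the transcript law when $u$ is given the empty list. In this experiment the pair $uv$ affects only the message of $v$. Integrating by parts in $a_u$ and summing over $u$ gives

$$2\,\partial_\theta P_\theta+\mathbb E\sum_u\psi_u[O_u]=\mathbb E\sum_{u\ne v}\big([N_{v,u}]+[O_u\otimes N_{v,u}]\big). \tag{6}$$

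Subtracting (5) from (6) cancels the terms $[N_{v,u}]$:

$$\partial_\theta P_\theta=\mathbb E\Big(\sum_{u\ne v}[O_u\otimes N_{v,u}]-\sum_{u<v}\chi_{uv}[N_{u,v}\otimes N_{v,u}]-\sum_u\psi_u[O_u]\Big). \tag{7}$$

Fix $a$ and $G$. For each $u$ we apply Lemma 3.1 twice. First compare $G$ with the graph in which $u$ is isolated, using the set $\{u\}$. Then compare $G$ with the graph in which all pairs at $u$ are flipped, using the singletons $\{v\}$ for $v\ne u$. Passing to the marginal of a single message, we obtain

$$O_u=\omega_uR_u,\qquad N_{v,u}=\beta_{v,u}R_v$$

up to error $O(\zeta)$. Here $\omega_u$ and $\beta_{v,u}$ are mean-zero functions of the messages of $u$ and $v$ respectively, and

$$\mathbb E\,\omega_u^2=O(\varepsilon^2),\qquad\sum_{v\ne u}\mathbb E\,\beta_{v,u}^2=O(\varepsilon^2).$$

Up to error $O(n^2\zeta+\zeta\sum_u|\psi_u|)$, the measure in parentheses in (7) is $P_G$ times

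$$\sum_{u<v}\big(\omega_u\beta_{v,u}+\omega_v\beta_{u,v}-\chi_{uv}\beta_{u,v}\beta_{v,u}\big)-\sum_u\psi_u\omega_u .$$

The messages are independent under $P_G$, so terms indexed by different pairs or singletons are orthogonal. The second moment is therefore $O(n\varepsilon^4+\varepsilon^2\sum_u\psi_u^2)$. Take the square root and average over $a$ and $G$. ∎

### 4.3 Utility Loss for Sparse Graphs

The following inequality is due to Jayram [19]. Its short proof is reproduced in the appendix.

**Lemma 4.5.** *The hybrids between any two profiles satisfy $d_H^2(P_\emptyset,P_{[n]})\le4\sum_vd_H^2(P_\emptyset,P_{\{v\}})$.*

Together with Lemma 3.1, it extends the splicing argument of [8] to any number of rounds.

**Lemma 4.6.** *For $1\le D\le n$, every $(\varepsilon,\delta)$-LNDP protocol for counting edges has error $\Omega(\min\{nD,n/\varepsilon\})$ on graphs of maximum degree at most $D$.*

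*Proof.* Let $d=\min\{D,\lfloor\varepsilon_0/\varepsilon\rfloor,\lfloor n/2\rfloor\}$. Let $E$ be the empty graph, and fix two disjoint sides of $\lfloor n/2\rfloor$ nodes each.

Let $S$ be a set of $d$ nodes on one side. The graph joining $S$ to the whole opposite side is reached from $E$ by rewiring $d$ nodes. By group privacy, its transcript law is $(d\varepsilon,2d\delta)$-close to $P_E$. Apply Lemma 3.1 with these parameters to the singletons of the opposite side.

If $\|Q-(1+M)P\|\le r$, then comparing both $P$ and $Q$ with $(1+M)_+P$ gives $d_H^2(P,Q)\le2\,\mathbb E_PM^2+2r$. Hence

$$\sum_{v\text{ opposite }S}d_H^2\big(P_E,P_{E[v\leftarrow S]}\big)=O(\varepsilon_0^2+n\zeta). \tag{8}$$

Now take a $d$-regular bipartite graph between the sides and permute each side at random, obtaining $G$. The list of each node on either side is a uniform $d$-subset of the opposite side. Lemma 4.5 and the average of (8) over $S$ give $\mathbb E\,d_H^2(P_E,P_G)=O(\varepsilon_0^2+n\zeta)$.

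This is at most $1/16$ when $\varepsilon_0$ is small and $n$ is large. Some such $G$ then has $\|P_E-P_G\|\le1/2$. An error below $d\lfloor n/2\rfloor/2$ would force $\|P_E-P_G\|\ge2/3$. ∎

### 4.4 Utility Loss for Edge and Subgraph Counts

We use a standard testing argument. Consider two graph distributions and two numbers $m_0,m_1$ with $|m_0-m_1|\ge\Delta$. Suppose that under distribution $i$, with probability at least $0.98$, the graph lies in the class and its statistic is within $\Delta/4$ of $m_i$.

A protocol with error below $\Delta/4$ identifies the distribution with probability above $0.65$ in both cases. Its two transcript laws are then at distance at least $0.6$. So a distance of at most $1/2$ forces an error of at least $\Delta/4$.

**Theorem 4.7.** *Let $1/n\le\varepsilon\le\varepsilon_0$, $\delta\le n^{-20}$ and $1\le D\le n$. On graphs of maximum degree at most $D$, every $(\varepsilon,\delta)$-LNDP protocol for counting edges, with any number of rounds, has error*

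$$\Omega\Big(\min\Big\{nD,\ \frac n\varepsilon+\frac{D\sqrt n}{\varepsilon\log^2n}\Big\}\Big).$$

*Every one-round protocol has error $\Omega(\min\{nD,\ (n+D\sqrt n)/\varepsilon\})$.*

*Proof.* Lemma 4.6 supplies the term $n/\varepsilon$, and it proves the theorem when $D<\sqrt n$. Assume $D\ge\sqrt n$, put $\tau=D/(20n)$, and let $\theta\in[6\tau,7\tau]$.

Every edge probability is at most $9\tau$, so every expected degree is at most $0.45D$. By a Chernoff bound, the maximum degree is at most $D$ with probability $1-o(1)$. Given $a$, the number of edges has mean $\theta\binom n2+(n-1)\sum_ua_u$ and variance at most $n^2/8$.

*Any number of rounds.* Under $\nu_1$ we have $\mathbb E(\sum_ua_u)^2\le2\sigma^2$. The count is therefore within $10n$ of $\theta\binom n2$ with probability at least $0.99$. Take

$$\theta_0=6\tau,\qquad\theta_1=\theta_0+\tau\min\Big\{1,\frac{c}{\varepsilon\sqrt n\log^2n}\Big\}.$$

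For a small constant $c$, Theorem 4.3 gives $\|P_{\theta_0}-P_{\theta_1}\|\le1/2$. The gap $\Delta=(\theta_1-\theta_0)\binom n2$ has order $\min\{nD,D\sqrt n/(\varepsilon\log^2n)\}$.

If $\Delta\ge40n$, the testing argument gives error at least $\Delta/4$. Otherwise Lemma 4.6 already gives error $\Omega(n)=\Omega(\Delta)$.

*One round.* Use $\nu_2$ and Theorem 4.4, and omit the factor $\log^2n$ from $\theta_1$. Now $\mathbb E(\sum_ua_u)^2\le n\tau^2$ and $\tau\ge1/(20\sqrt n)$. The count is therefore within $O(n^{3/2}\tau)$ of $\theta\binom n2$ with probability at least $0.99$.

The gap is $\Delta=\Theta(n^{3/2}\tau\min\{\sqrt n,c/\varepsilon\})$. It exceeds four times this deviation when $\varepsilon_0$ is small and $n$ is large, so the testing argument applies. ∎

For $\delta$ inverse polynomial in $n$, the algorithm of [8] matches both bounds up to logarithmic factors. On all graphs the one-round bound is tight up to a constant. Indeed, rewiring a node changes the degree vector by less than $2n$ in $\ell_1$. Each node can therefore publish its degree with Laplace noise of scale $2n/\varepsilon$, which gives error $O(n^{3/2}/\varepsilon)$ with $\delta=0$.

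**Theorem 4.8.** *Fix a template graph with $k$ nodes and $m\ge1$ edges. Let $n^{-1/2}\le\varepsilon\le\varepsilon_0$ and $\delta\le n^{-20}$. Every $(\varepsilon,\delta)$-LNDP protocol that counts copies of the template, not necessarily induced, has error*

$$\Omega\Big(\frac{n^{k-1/2}}{\varepsilon\log^4n}\Big)$$

*on the class of all graphs, with any number of rounds. The constant depends only on the template.*

*Proof.* Use $\nu_1$ with $\tau=1/\log^2n$ and $\theta\in[1/3,2/3]$. The complete graph contains $\Theta(n^k)$ copies of the template. Let $Y$ be the fraction of them present in $G$. Its conditional mean $T(\theta,a)=\mathbb E[Y\mid a]$ is the average over copies of $\prod_{uv}(\theta+a_u+a_v)$, where the product runs over the edges of the copy.

All edge probabilities are at least $1/4$, and a given node has average degree $2m/n$ in a uniformly random copy. Hence

$$\partial_\theta T\ge4^{1-m},\qquad\partial_{a_u}T=\frac{2m\theta^{m-1}}n+O\Big(\frac\tau n\Big).$$

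The function $T-(2m\theta^{m-1}/n)\sum_ua_u$ thus has gradient of norm $O(\tau/\sqrt n)$ on the cube.

We use the Brascamp–Lieb inequality [21]. For a density proportional to $e^{-V}$ on a convex set, with $\nabla^2V\succeq\sigma^{-2}I$, it gives $\operatorname{Var}F\le\sigma^2\mathbb E\|\nabla F\|_2^2$. The function above therefore has variance $O(\sigma^2\tau^2/n)$. The subtracted linear term has variance $O(n^{-2})$.

Changing one pair changes $Y$ by $O(n^{-2})$, so $\operatorname{Var}(Y\mid a)=O(n^{-2})$ by the Efron–Stein inequality. In total, $Y$ has standard deviation $O(\tau^2/\sqrt{n\log n})$.

Take $\theta_0=1/3$ and $\theta_1=\theta_0+c\tau^2/(\varepsilon\sqrt n)\le2/3$. For a small constant $c$, Theorem 4.3 gives $\|P_{\theta_0}-P_{\theta_1}\|\le1/2$. The two means of $Y$ differ by $\Omega(\tau^2/(\varepsilon\sqrt n))$. This exceeds the standard deviation by a factor that tends to infinity, so Chebyshev's inequality and the testing argument finish the proof. ∎

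## 5 Conclusion

Under local node privacy, each node is a subject whose data is spread across the federation. We showed that its privacy loss composes horizontally in every protocol, and that this forces the other users to respond to it smoothly. This determines the error of edge counting for every degree bound, up to logarithmic factors. For small constant $\varepsilon$, it also shows that the subgraph counting algorithm of [9] is optimal up to logarithmic factors, for every fixed template with an edge and any amount of interaction.

Our bounds require $\varepsilon$ below a constant and $\delta\le n^{-20}$, whereas the constant-round bound of [8] tolerates a much larger $\delta$. It remains open to relax these conditions and to remove the logarithmic factors for interactive protocols.

## A Additional Proofs

### Proof of Lemma 3.1

*Step 1: balanced prefixes.* For a prefix $w$, let $P(w)$ and $P'(w)$ be the probabilities of reaching it. Call $w$ *balanced* if $P(w)>0$ and

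$$\rho(w):=P'(w)/P(w)\in[e^{-2\varepsilon},e^{2\varepsilon}].$$

Let $S$ be the set of transcripts whose first unbalanced prefix has $P'(w)>e^{2\varepsilon}P(w)$. Then $P'(S)\le e^\varepsilon P(S)+\delta\le e^{-\varepsilon}P'(S)+\delta$, so $P(S)\le P'(S)\le2\delta/\varepsilon$.

The opposite imbalance is symmetric, and any other unbalanced prefix has no mass under $P$ or $P'$. Under either law, an unbalanced prefix is therefore met with probability at most $4\delta/\varepsilon$. Put $\eta=9\delta/\varepsilon$ and $K=\eta^{-1/3}\ge2$.

*Step 2: a frozen process.* For balanced $w$ let

$$r_i(w)=P_{A_i}(w)/P(w),\qquad Z(w)=1+\sum_i(r_i(w)-1)^2.$$

Call $w$ *live* if it and all its prefixes are balanced and have $Z\le K^2$.

For a step from $w$ to $w'$, let $\mu=\rho(w')/\rho(w)$ if $w$ is live and $w'$ is balanced. Otherwise let $\mu=1$. Start $\hat\rho,\hat r_1,\dots,\hat r_g$ at $1$. At each step multiply $\hat\rho$ by $\mu$, and multiply $\hat r_i$ by $\mu$ if the speaker is in $A_i$. Let $\hat Z=1+\sum_i(\hat r_i-1)^2$. The hatted and unhatted values agree on live prefixes and on their balanced children.

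For a live internal prefix $w$,

$$d_w:=\mathbb E_P[\mu-1\mid w]=P(w'\text{ unbalanced}\mid w)-P'(w'\text{ unbalanced}\mid w).$$

Since $P(w)\le e^{2\varepsilon}P'(w)$, Step 1 gives

$$\sum_{w\text{ live}}P(w)|d_w|\le(1+e^{2\varepsilon})\,4\delta/\varepsilon\le\eta. \tag{9}$$

*Step 3: a potential.* Let $\gamma=e^{2\varepsilon}-1\le3\varepsilon\le0.03$, and define

$$W=\hat Z\cdot\big((\hat\rho-1)^2-\gamma^2\big).$$

The potential starts at $-\gamma^2$ and is never positive.

Consider a step from a live prefix $w$ whose speaker is in $A_i$. Write $r=r_i(w)$ and $\rho=\rho(w)$. The new potential is $W(\mu)=Z(\mu)J(\mu)$, where

$$Z(\mu)=Z(w)-(r-1)^2+(r\mu-1)^2,\qquad J(\mu)=(\rho\mu-1)^2-\gamma^2 .$$

The multiplier lies in the interval $\{\mu:\rho\mu\in[e^{-2\varepsilon},e^{2\varepsilon}]\}$, which contains $1$ and is contained in $[0.96,1.05]$. On this interval $r\mu\le1+|r\mu-1|\le\sqrt{2Z(\mu)}$, so $r\le2\sqrt{Z(\mu)}$. It follows that

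$$|Z'|\le4Z,\quad 0\le Z''\le8Z,\quad|J|\le\gamma^2,\quad|J'|\le3\gamma,\quad J''=2\rho^2 .$$

Consequently

$$W''\ge Z\,(2\rho^2-24\gamma-8\gamma^2)\ge Z\ge r^2/4,\qquad|W'(1)|\le Z(w)\le K^2 .$$

Write $\Delta$ for the increment over the step. Taylor's theorem gives

$$\mathbb E_P[\Delta W\mid w]\ge\frac18\sum_j\mathbb E_P[(\Delta\hat r_j)^2\mid w]-K^2|d_w| .$$

The same inequality holds when the speaker is in none of the sets, since then $\hat Z$ is constant and $J$ is convex. Nothing moves at a step from a prefix that is not live. Summing over all steps and using (9),

$$V:=\mathbb E_P\sum_{\text{steps}}\sum_i(\Delta\hat r_i)^2\le8\gamma^2+8K^2\eta=O(\varepsilon^2+\zeta).$$

*Step 4: the martingales.* Let $\hat r_i=1+M_i+B_i$ be the Doob decomposition, where $M_i$ is the martingale part. Then $M_i$ moves only when a member of $A_i$ speaks, and $\sum_i\mathbb E_PM_i^2\le V$. On live prefixes $r_i\le2K$, so (9) gives $\mathbb E_P\sum_i|B_i|\le2K\eta$.

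Let $U$ be the set of transcripts that are not live. Such a transcript either meets an unbalanced prefix or ends with $\hat Z>K^2$. In the second case $(\sum_iM_i^2)^{1/2}\ge K/4$ or $\sum_i|B_i|\ge K/4$. Therefore

$$P(U)\le9\eta+16V/K^2 .$$

Since $\hat r_i\le3K$, the measure $\hat r_iP$ gives $U$ mass $O(K\eta+V/K)=O(\zeta)$. It agrees with $P_{A_i}$ outside $U$, and its total mass is within $2K\eta$ of $1$. Hence $P_{A_i}(U)=O(\zeta)$ as well, and $\|P_{A_i}-\hat r_iP\|=O(\zeta)$. Finally, $\|B_iP\|\le2K\eta=O(\zeta)$. ∎

### Proof of Lemma 3.3

Write $1+\kappa=e^\lambda$ and let $|s|\le1$. We claim that

$$\log|1+s\kappa|\le\lambda\operatorname{Re}s+3\min\{\lambda^2,|\lambda|\}.$$

If $|\lambda|\le1$, the left side is at most $\kappa\operatorname{Re}s+\kappa^2/2$, and the claim follows from $|\kappa-\lambda|\le\lambda^2$ and $|\kappa|\le2|\lambda|$. If $|\lambda|>1$, the left side is at most $\log(1+|\kappa|)\le|\lambda|$, which also suffices.

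For $z>0$, the ratio $\log\cosh(z)/z^2$ decreases and the ratio $\log\cosh(z)/z$ increases. Since $\log\cosh(1/2)>1/9$, we get $\min\{\lambda^2,|\lambda|\}\le9\log\cosh(\lambda/2)$.

Finally, $1+\kappa/2=e^{\lambda/2}\cosh(\lambda/2)$, so

$$\sum_v\log\cosh(\lambda_v/2)=\log L(1/2)-\tfrac12\log L(1)\le\tfrac32\log K .$$

Also $|\sum_v\lambda_v|=|\log L(1)|\le\log K$. Summing the claim over $v$ gives

$$\log|L(s)|\le\big(1+27\cdot\tfrac32\big)\log K\le42\log K. \qquad ∎$$

### Proof of Lemma 4.5 (Jayram)

Partition $[n]$ into singletons, and add empty blocks until the number $q$ of blocks is a power of two. For any vectors $z_0,\dots,z_q$ in a Hilbert space,

$$\sum_{1\le i<j\le q}\|z_i-z_j\|_2^2\le q\sum_{i=1}^q\|z_i-z_0\|_2^2 .$$

Apply this with $z_0=\sqrt{P_\emptyset}$ and $z_i=\sqrt{P_{A_i}}$, where $A_1,\dots,A_q$ are the blocks. By (2), disjoint blocks satisfy $d_H(P_{A_i},P_{A_j})=d_H(P_\emptyset,P_{A_i\cup A_j})$.

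A uniformly random perfect matching of the blocks contains each pair with probability $1/(q-1)$. Merging along some perfect matching therefore increases $\sum_id_H^2(P_\emptyset,P_{A_i})$ by a factor of at most $q/(q-1)$. Repeat until one block remains. The total factor is at most $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎
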